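# Entanglement Swapping in Quantum Networks with Finite Memory and Lifetime: Window Protocols and Latency Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unlimited memory and qubit lifetime, a quantum switch can serve any load inside its capacity region with zero average latency. We study what remains of this guarantee when these resources are finite, in networks of arbitrary topology. We assume Poisson requests, a cutoff on storage time, routes assigned independently of the network state, and no limit on the operations within a slot. We first show that on-demand protocols, which all achieve the capacity of the ideal switch, can lose almost half of it with any finite memory. We then add one rule, which limits how far a request may overtake an older one. Suppose that links have load at most $1-\epsilon$ and that a request uses at most $h$ links. Then memory and lifetime $O(\epsilon^{-1}\log(2h/\epsilon\delta))$ suffice for stability, and each request is served in its arrival slot with probability at least $1-\delta$. The constant depends only on the range of the generation probabilities and on the pair consumption of a single request. On homogeneous repeater chains with deterministic swaps and generation probability at most $1/2$, this order of lifetime is necessary for the resulting average latency. We also find the exact exponential rate at which latency decays with lifetime. In a switch, no swapping protocol has a better rate.

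**Index Terms:** quantum switch, entanglement distribution, quantum memory, quantum networking

## I. Introduction

Quantum networks deliver Einstein-Podolsky-Rosen (EPR) pairs to users by generating pairs on links and joining them through entanglement swapping. Generation is random, and so are the requests. Memories absorb the mismatch, but they hold few qubits and hold them briefly. A designer therefore needs to know how much memory and lifetime a given load and latency require, and whether the requirement grows with the network.

Dai, Rinaldi, and Towsley [1] studied a single switch with unlimited memory and lifetime. They found its capacity region and proved that every *on-demand* protocol stabilizes its interior. Such a protocol serves waiting requests greedily in an arbitrary order. They also achieved zero average latency. Their arguments for these two results use a stock of unused pairs that grows without bound, and they left finite memory and lifetime as an open direction.

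Finite storage couples the links. A link whose requests are waiting for other links fills its memory and wastes pairs. It later runs short and delays further links. In a large network a shortage has many ways to spread, and it is not evident that a fixed amount of memory can contain it.

We show that one scheduling rule contains it: *do not serve a request while a request older by more than $w$ is waiting on one of its links.* We call the resulting protocols *window protocols*. Under the model of Section IV, the contributions are as follows.

- We show that the stability theorem of [1] for on-demand protocols fails for every finite memory. With generation probability $p<1$, it fails in some switch at any load above $1-p/2$ (Theorem 2).
- We bound the latency distribution of window protocols in an arbitrary network (Theorem 3). The number of nodes, the degrees, and the number of user pairs do not enter the bound. Nested probabilistic swapping is allowed, and suitable routes reach the whole interior of the ideal capacity region (Theorem 1).
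- We derive a dimensioning rule (Theorem 4). Let $\sigma$ be the time scale on which a link supplies one request, and let $\kappa=p_{\max}\sigma$. At load $1-\epsilon$, it suffices to store $68(\sigma/\epsilon)\ln(2h\kappa/\epsilon\delta)$ slots' worth of pairs for an average latency of $\delta\sigma$. On homogeneous chains with deterministic swaps and $p\le 1/2$, this lifetime has the optimal order jointly in $h$, $\epsilon$, and $\delta$ (Theorem 5).
- We determine the exact latency exponent in the lifetime and, for identical links, in the memory size (Theorem 6). It is that of the worst link operating alone. In a switch, even protocols that swap ahead of demand cannot improve the lifetime exponent.

## II. Background

A link produces heralded EPR pairs, with one qubit stored at each end. If node $v$ shares one pair with node $i$ and another with node $j$, a Bell measurement at $v$ consumes both. With probability $q_v>0$ it leaves a pair between $i$ and $j$. Longer connections are built by a *swap tree*, whose leaves are links and whose internal vertices are swaps. After a failed swap, both of its inputs must be rebuilt.

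Decoherence is commonly controlled by a cutoff, under which a qubit is discarded after $T$ slots [2]. We call $T$ the lifetime. It differs from the dephasing time $T_2$. In the dephasing model of [1], a pair assembled from $h$ link pairs of age at most $T$ has fidelity at least $(1+e^{-2hT/T_2})/2$.

## III. Related Work

Finite buffers in a switch with saturated demand are analyzed in [3]. With queued requests, a lifetime of one slot is treated in [4]. In [5], a switch with finite memory and no decoherence approaches capacity by rejecting some requests. For geometric lifetimes, the stability regions with two and three end nodes are found in [6]. General switches are characterized in [7] through a Markov decision process whose size is exponential in the number of links. A polynomial-time policy that stabilizes a fraction of that region is given in [8].

This manuscript differs from those studies in three respects. It covers multi-hop networks, it bounds latency uniformly in the network size, and it gives matching lower bounds on the resources needed. It does not compute the exact capacity region for a given small memory. Flow formulations for multi-hop networks with ideal memories go back to [9].

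The closest classical result is due to Glasserman and Wang [10]. They found an exponential trade-off between inventory and delay in assemble-to-order systems, governed by the same kind of root as ours. There, components committed to an order can wait indefinitely without obstructing production, so shortages do not spread. The throughput of large networks with blocking is studied for tandems in [11], and under conditions on degree and dimension in [12].

We borrow three ideas. The window rule resembles the bounded-lag rule of parallel simulation [13]. The analysis is a delay-sequence argument, a technique from packet routing [14]. Theorem 2 adapts the familiar factor-two loss of maximal scheduling [15] to links that store their pairs.

## IV. System Model

The network has finitely many links $\ell$. Slot $t\in\mathbb Z$ is the interval $(t-1,t]$, and its operations take place at time $t$. There are three kinds of events.

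*Entanglement Generation:* Link $\ell$ generates $C_\ell(t)$ pairs in slot $t$. These are independent Bernoulli variables with means $p_\ell>0$. We write $C_\ell(H)$ for their sum over a set $H$ of slots.

*Entanglement Request:* There are finitely many request types $c$, which arrive as independent Poisson processes on $(0,\infty)$ with rates $\lambda_c>0$, independently of generation. Type $c$ *uses* a nonempty set $\mathcal S_c$ of at most $h$ links. Unused links are ignored.

*Entanglement Swapping:* A request is *stocked* if each of its links holds at least $\nu$ pairs, where $\nu\geq1$ is fixed. A stocked request may be attempted. The attempt consumes $X_\ell\in\{1,\dots,\nu\}$ pairs from each $\ell\in\mathcal S_c$. It serves the request ($I=1$) with probability $q_c>0$ and fails ($I=0$) otherwise. Given all arrivals, all generation variables, and the earlier outcomes, the law of $(X,I)$ depends only on $c$.

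In the switch of [1], a type is a pair of end nodes, with $h=2$, $\nu=1$, and $q_c=q$. Other types describe paths, swap trees, purification, or multipartite states.

Let $N_{c,\ell}$ be the number of pairs of link $\ell$ that a type-$c$ request consumes until it is served. The request rate and the *load* of link $\ell$ are
$$\lambda_\ell=\sum_{c:\,\ell\in\mathcal S_c}\lambda_c,\qquad \rho_\ell=\frac1{p_\ell}\sum_{c:\,\ell\in\mathcal S_c}\lambda_c\,\mathbb E[N_{c,\ell}].$$

| Notation | Definition |
|---|---|
| $p_\ell$, $\rho_\ell$ | Generation probability and load of link $\ell$ |
| $B_\ell$, $T$ | Memory size and lifetime |
| $h$ | Bound on the number of links of a request |
| $\nu$ | Bound on the pairs that an attempt takes from one link |
| $w$ | Window length |
| $U(t)$, $\bar L$ | Number of pending requests and average latency |

*Table I: Main notation.*

### A. System Dynamics

Each slot consists of generation, then attempts, then discards. As in the protocol analysis of [1], the number of swaps per slot is unlimited, and signaling delay is ignored. As in [6], a failed attempt may be repeated in the same slot. Section VIII removes this last assumption.

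At the end of slot $t$, a stored pair generated in slot $t-T$ is discarded. This is an *expiry*. If link $\ell$ then holds more than $B_\ell$ pairs, its oldest pair is discarded. This is an *overflow*. Either $B_\ell$ or $T$ may be infinite, but not both. The links have been running since time $-\infty$, and requests begin at time $0$.

A request is *pending at $t$* if it arrived by time $t$ and is unserved at the end of slot $t$. Its latency is the number of slots at which it is pending.

All protocols are non-anticipating and may be randomized. A *reactive* protocol only chooses which waiting requests to attempt. For lower bounds we also consider *general* protocols, which may swap at intermediate nodes at any time and store the results. They are subject to two limits:

- An end node attached by a single link $\ell$ keeps at most $B_\ell$ qubits between slots.
- A swapped pair expires together with the oldest link pair that went into it.

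### B. Stability and Capacity Region

**Definition 1.** Following [1], the network is *stable* if
$$\lim_{V\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb P[U(s)>V]=0.$$
The *average latency* is defined through Little's law as
$$\bar L=\frac1{\sum_c\lambda_c}\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E[U(s)].$$

By Markov's inequality, finite average latency implies stability.

Consider a connected network in which nodes $i$ and $j$ request pairs at rate $\lambda_{ij}$. Let $p_{ij}$ be the generation probability of the link $ij$, or zero if there is no such link. The *ideal capacity region* $\boldsymbol\Lambda$ consists of the matrices $(\lambda_{ij})$ for which there are $f^v_{ij}=f^v_{ji}\geq0$, indexed by distinct nodes, with
$$\lambda_{ij}+\sum_v\big(f^j_{iv}+f^i_{jv}\big)\le p_{ij}+\sum_vq_vf^v_{ij}\qquad\text{for all }i\neq j.\tag{1}$$
Here $f^v_{ij}$ is the rate of swaps at $v$ that aim at a pair $ij$. These are the flow-balance constraints for swapping with unlimited storage, as in [1], [9]. The next theorem shows that working with types loses none of this region.

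**Theorem 1.** *Let $(\lambda_{ij})\in(1-2\epsilon)\boldsymbol\Lambda$ with $0<\epsilon<1/2$. The requests can be split independently at random into finitely many types so that every load is at most $1-\epsilon$. If all swaps are deterministic, the types can be taken to be paths, with $\nu=1$.*

*Proof.* See Appendix A. ∎

The splitting depends on the rates. In a switch no splitting is needed, and $\rho_i=\sum_j\lambda_{ij}/(qp_i)$. From now on the types are given and all loads are below one.

## V. Protocol Design

### A. On-demand Protocols

Consider a switch with $q=1$. A protocol is on-demand in the sense of [1] if it is reactive and leaves no stocked request waiting after the attempts of a slot. With $B=T=\infty$, every such protocol is stable at all loads below one [1, Theorem 3]. No finite memory restores this guarantee.

**Theorem 2.** *Let $0<p<1$ and $1-p/2<\rho<1$. There is a switch with $q=1$, generation probabilities $p$, and all loads equal to $\rho$, such that for every memory size $B$ and lifetime $T$ with $\min\{B,T\}<\infty$, some on-demand protocol is unstable.*

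*Proof.* See Appendix B. ∎

For $p=0.9$, the value simulated in [1], this covers every load above $0.55$. The unstable protocol favors some user pairs for long periods, during which the other links waste their pairs. This suggests limiting how long a request can be passed over.

### B. Window Protocols

Fix $w>0$. A request with arrival time $a$ is *eligible* if no unserved request that shares a link with it arrived before $a-w$.

*Window Protocols:* A window protocol is any reactive protocol that obeys three rules.

1. Only eligible requests are attempted.
2. Each link supplies its oldest pairs first.
3. The attempts in a slot continue until no waiting request is both eligible and stocked.

The order among eligible requests is arbitrary. To test eligibility, a link needs only the arrival time of its oldest unserved request.

## VI. Stability Analysis

We first describe a link in isolation. Let $V_{c,\ell}$ be the number of slots that link $\ell$ takes to generate $N_{c,\ell}$ pairs. Let $z_\ell=z_\ell(\beta)$ be the moment generating function of the time to generate one pair, so that
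$$\mathbb E\big[z_\ell^{-C_\ell(t)}\big]=1-p_\ell+p_\ell/z_\ell=e^{-\beta}.\tag{2}$$
Define
$$M_{c,\ell}(\beta)=\mathbb E\big[e^{\beta V_{c,\ell}}\big]=\mathbb E\big[z_\ell^{N_{c,\ell}}\big],\qquad\psi_\ell(\beta)=\sum_{c:\,\ell\in\mathcal S_c}\lambda_c\big(M_{c,\ell}(\beta)-1\big).$$
Conditioning on the first attempt gives $M_{c,\ell}=\mathbb E[z_\ell^{X_\ell}I]+M_{c,\ell}\,\mathbb E[z_\ell^{X_\ell}(1-I)]$. When $M_{c,\ell}$ is finite, this reads
$$\mathbb E\big[z_\ell^{X_\ell}M_{c,\ell}^{-I}\big]=1.\tag{3}$$

The function $\psi_\ell$ is strictly convex, with $\psi_\ell(0)=0$ and $\psi'_\ell(0)=\rho_\ell<1$. Where finite, it is rational in $e^\beta$, and it is at least $\lambda_\ell(e^\beta-1)$. Hence $\psi_\ell(\beta)=\beta$ has a unique positive root $\theta_\ell$. Let $\theta^*=\min_\ell\theta_\ell$.

Fix $\beta\in(0,\theta^*)$ and a number $\psi$ with $\max_\ell\psi_\ell(\beta)\le\psi<\beta$. Set
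$$\gamma=\frac{\beta-\psi}3,\qquad\theta=\psi+\gamma,\qquad m=\max_{c,\ell}M_{c,\ell}(\beta),\qquad\Gamma=1+\frac{p_{\max}}\gamma,$$
$$G=\max_\ell z_\ell^{3(\nu-1)}\big(z_\ell^{-B_\ell}+e^{-\beta T}\big),\qquad\alpha=hm\Gamma e^{-\theta w},\qquad\eta=hm\Gamma^2Ge^{\psi w}.$$

*Assumption 1:* For every link, $B_\ell\ge\nu$, $T\ge\nu$, and $z_\ell^{2(\nu-1)/T}\le e^\gamma$. Moreover, $\alpha+\eta\le1/2$.

Let $\Pi$ be the Poisson process of requests. To study a request $r_0$ of a given type that arrives at time $a_0$, we add it to $\Pi$. We bound the probability that $r_0$ is pending at a slot $t_0\geq a_0$ under a window protocol. The proof has five steps.

**Step 1**: Trace a pending request back to its cause.

A link is *short* in a slot if it holds fewer than $\nu$ pairs after that slot's attempts. A discard in slot $u$ is *major* if it is an overflow, or if it is an expiry and the link is not short in any of the slots $u-T,\dots,u$. Almost surely every link has a major discard before time $0$, because a long enough run of successful generations produces one.

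Suppose that request $r_i$, with arrival time $a_i$, is pending at $t_i$. By Rule 3, one of the following steps applies.

- *Window step.* If $r_i$ is ineligible, choose a link $\ell_i$ of $r_i$ and a request $r_{i+1}$ that uses it, is pending at $t_i$, and has $a_{i+1}<a_i-w$. Set $t_{i+1}=t_i$.
- *Stock step.* Otherwise, choose a link $\ell_i$ of $r_i$ that is short in slot $t_i$. Let $t_{i+1}$ be the last slot before $t_i$ in which $\ell_i$ has a major discard. Let $r_{i+1}$ be the oldest request that uses $\ell_i$ and is pending at $t_{i+1}$. If there is none, set $a_{i+1}=t_{i+1}$ and stop.

Choices are resolved by a fixed rule. In a stock step we have $a_{i+1}\le a_i$, since $r_i$ either is pending at $t_{i+1}$ or arrives after it. Thus $r_{i+1}$ is either $r_i$ itself or a strictly older request, which we call *new*. A window step always introduces a new request.

Each step lowers the slot by at least one or the arrival time by more than $w$, and raises neither. Since $t_i\geq a_i>0$ for a pending request, the construction stops after some number $n$ of steps. We call the resulting sequence the *witness*. With $k_i=t_i-t_{i+1}$ and $x_i=a_i-a_{i+1}\geq0$, the equality $a_n=t_n$ gives
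$$\sum_{i=0}^{n-1}(k_i-x_i)=t_0-a_0.\tag{4}$$

**Step 2**: Record what a stock step implies.

For a stock step $i$, define $g_i$ and $b_i$ according to the kind of its major discard:
$$(g_i,b_i)=\begin{cases}(t_{i+1},\,B_{\ell_i})&\text{for an overflow},\\(t_{i+1}-T,\,0)&\text{for an expiry}.\end{cases}$$
Let $H_i$ be the set of slots $(g_i,t_i]$, let $J_i=[a_{i+1},a_i+w]$, and let $s_i=(\nu-1)(3+2k_i/T)$. Let $Y_i$ be the number of pairs of $\ell_i$ consumed by attempts in the slots $(t_{i+1},t_i]$.

**Lemma 1.** *The stock steps of the witness have the following properties.*

*(a) $C_{\ell_i}(g_i)=1$ and $Y_i\ge b_i+C_{\ell_i}(H_i)-s_i$.*

*(b) Every request that uses $\ell_i$ and is served in $(t_{i+1},t_i]$ arrived in $J_i$.*

*(c) Different stock steps on the same link have disjoint slot sets $[g_i,t_i]$.*

*Proof.* See Appendix C. ∎

**Step 3**: Bound the probability of one witness.

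Condition on $\Pi$ and fix a candidate witness, that is, its links, slots, requests, and kinds of steps and discards. We may assume that it satisfies (c), since otherwise it has probability zero. Products over $i$ in this step and the next run over its stock steps.

To each attempt made in $(t_{i+1},t_i]$ for a type $c$ that uses $\ell_i$, assign the factor $z_{\ell_i}^{X_{\ell_i}}M_{c,\ell_i}^{-I}$. The intervals are disjoint, so an attempt receives at most one factor. Let $Z$ be the product of all these factors. The number of attempts up to $t_0$ is bounded, so (3) gives $\mathbb E[Z\mid\Pi,C]=1$.

For a request $r$ of type $c$ and arrival time $a$, let $f(r)$ be the largest $M_{c,\ell_i}$ among the stock steps with $\ell_i\in\mathcal S_c$ and $a\in J_i$. Put $f(r)=1$ if there is no such step.

Suppose that the candidate is the witness. Then $r_0$ is unserved, and every other request is served at most once. Lemma 1(b) therefore gives $\prod_iz_{\ell_i}^{Y_i}\le Z\prod_{r\in\Pi}f(r)$. Combining this with Lemma 1(a),
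$$\mathbf 1\{\text{the candidate is the witness}\}\le Z\prod_{r\in\Pi}f(r)\prod_iC_{\ell_i}(g_i)\,z_{\ell_i}^{\,s_i-b_i-C_{\ell_i}(H_i)}.$$
By (c), no generation variable appears twice in the last product. Averaging over the attempts, and then over generation using (2), we obtain
$$\mathbb P[\text{the candidate is the witness}\mid\Pi]\le\prod_{r\in\Pi}f(r)\prod_ip_{\ell_i}z_{\ell_i}^{\,s_i-b_i}e^{-\beta|H_i|}.\tag{5}$$

**Step 4**: Average over the arrivals.

We sum (5) over the candidates and take expectations. The new requests of a candidate are distinct points of $\Pi$. By the multivariate Mecke equation [16, Theorem 4.4], the expected sum over these points equals an integral against the intensity $\lambda_c\,da$ of each point, with the points added to $\Pi$.

Each added point contributes a factor $f\le m$. For the other points, the Laplace functional of the Poisson process gives
$$\mathbb E\prod_{r\in\Pi}f(r)=\exp\Big\{\sum_c\lambda_c\int\big(f(c,a)-1\big)\,da\Big\}\le\prod_ie^{\psi(x_i+w)}.\tag{6}$$
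The inequality uses $f(c,a)-1\le\sum_i(M_{c,\ell_i}-1)\mathbf 1\{\ell_i\in\mathcal S_c,\ a\in J_i\}$. It holds even when the intervals $J_i$ overlap.

**Step 5**: Sum over the witnesses.

Multiply by $e^{\theta(t_0-a_0)}$ and distribute this factor over the steps by (4). The bound becomes a product of one weight per step. We bound the total weight of the next step uniformly in the current request and slot. There are at most $h$ choices of link, and a new request on link $\ell$ has total intensity $\lambda_\ell\le p_\ell$.

A window step has weight $me^{-\theta x}$ with $x>w$. Its total weight is at most
$$h\,m\,p_{\max}\int_w^\infty e^{-\theta x}\,dx\le\alpha.$$

A stock step has weight $p_\ell z_\ell^{s-b}e^{-\beta|H|}e^{\psi(x+w)}e^{\theta(k-x)}$, multiplied by $m$ if it introduces a new request. Assumption 1 gives $z_\ell^s\le z_\ell^{3(\nu-1)}e^{\gamma k}$. Also $\beta-\theta=2\gamma$ and $\theta-\psi=\gamma$. Apart from the factor $m$, the two kinds of discard together have weight at most
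$$p_\ell\,Ge^{\psi w}e^{-\gamma k}e^{-\gamma x}.$$
We sum over $k\ge1$ using $\sum_ke^{-\gamma k}\le1/\gamma$. A final stock step has total weight at most $h\Gamma Ge^{\psi w}\le\eta$. Any other stock step either keeps its request or introduces a new one, so its total weight is at most
$$h\Gamma Ge^{\psi w}\,(1+mp_{\max}/\gamma)\le\eta.$$

Witnesses with $n$ steps thus have total weight at most $(\alpha+\eta)^{n-1}\eta$. Summing over $n$ gives the tail bound below. Integrating it over the arrival time gives $\mathbb E[U(t)]\le(2\eta/\theta)\sum_c\lambda_c$. We have proved the main theorem.

**Theorem 3.** *Under Assumption 1, in any network and under any window protocol, a request of any type that arrives at time $a$ satisfies*
$$\mathbb P[\text{the request is pending at }t]\le2\eta\,e^{-\theta(t-a)},\qquad t\ge a.$$
*In particular, the network is stable and $\bar L\le2\eta/\theta$.*

The size of the network is absent because a witness moves between links only through a request. A link may have many neighbors, but the total rate of the requests that connect it to them is less than $p_\ell$.

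## VII. Near-Zero Average Latency

### A. Sufficient Memory and Lifetime

Call $\sigma$ a *supply scale* if, for all $c$ and $\ell\in\mathcal S_c$,
$$\nu/p_\ell\le\sigma,\qquad\mathbb E[V_{c,\ell}]\le\sigma,\qquad M_{c,\ell}(1/\sigma)\le1+2\,\mathbb E[V_{c,\ell}]/\sigma.\tag{7}$$
Every sufficiently large number is a supply scale. A geometric variable $V\geq1$ with mean $1/\mu$ satisfies
$$\mathbb E[e^{\beta V}]-1=\frac{1-e^{-\beta}}{\mu-(1-e^{-\beta})}\le\frac{2\beta}\mu\qquad\text{for }0\le\beta\le\mu/2.\tag{8}$$
We may therefore take $\sigma=2/(qp_{\min})$ in a switch, and $\sigma=2/p_{\min}$ for paths with deterministic swaps. For nested probabilistic swapping, $\sigma$ grows with the number of pairs that a request consumes.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$, and suppose that all loads are at most $1-\epsilon$. Let $\sigma$ be a supply scale and let $\kappa=p_{\max}\sigma$. Suppose that $T\ge\tau$ and $B_\ell\ge p_\ell\tau$ for every link, where*
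$$\tau\ge\frac{68\,\sigma}\epsilon\ln\frac{2h\kappa}{\epsilon\delta}.$$
*Then every window protocol with $w=\tau/2$ is stable and has $\bar L\le\delta\sigma$. The latency of each request exceeds $d$ with probability at most $\delta e^{-\epsilon d/(3\sigma)}$, for every integer $d\ge0$.*

*Proof.* Take $\beta=\epsilon/(2\sigma)$. The function $y\mapsto(M_{c,\ell}(y)-1)/(y\,\mathbb E[V_{c,\ell}])$ is convex, equals $1$ at $0$, and is at most $2$ at $1/\sigma$. It is therefore at most $1+\epsilon/2$ at $\beta$. It follows that $m\le2$ and that we may take $\psi=(1-\epsilon/2)\beta$. Since $\kappa\ge1$,
$$\gamma=\frac{\epsilon^2}{12\sigma},\qquad\theta\ge\frac\epsilon{3\sigma},\qquad\Gamma\le\frac{13\kappa}{\epsilon^2}.$$

Jensen's inequality and (8) give $e^{\beta/p_\ell}\le z_\ell\le e^{2\beta/p_\ell}$. Hence $z_\ell^\nu\le e^\epsilon$ and $G\le2e^3e^{-\beta\tau}$. Since $\tau\ge24\sigma/\epsilon$, the conditions on $B_\ell$ and $T$ in Assumption 1 hold.

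With $R=2h\kappa/(\epsilon\delta)\ge2$, we have
$$\alpha\le26\,h\kappa\,\epsilon^{-2}R^{-11},\qquad\eta\le676e^3\,h\kappa^2\epsilon^{-4}R^{-17}.\tag{9}$$
Using $h\kappa\epsilon^{-2}\le(R/2)^2$ and $h\kappa^2\epsilon^{-5}\le\delta(R/2)^5$, we get $\alpha\le1/4$ and $\eta\le\epsilon\delta/6$. Theorem 3 now gives all the claims. ∎

The window can be set from the hardware alone, by taking $\tau=\min\{T,\min_\ell B_\ell/p_\ell\}$. In a switch with identical links, the theorem asks for
$$O\Big(\frac1{q\epsilon}\ln\frac2{q\epsilon\delta}\Big)$$
memories per interface, for any number of end nodes and any traffic matrix of load at most $1-\epsilon$.

### B. Necessary Memory and Lifetime

Exactly zero average latency is impossible in the following cases, because a single link sometimes falls behind.

**Lemma 2.** *(a) For each link $\ell$ there is $c_0>0$, independent of the memory sizes and the lifetime, such that every reactive protocol has*
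$$\bar L\ge c_0\max\{z_\ell(\theta_\ell)^{-B_\ell},\,e^{-\theta_\ell T}\}.$$

*(b) Let $\ell$ be a link of a switch, or an end link of a chain with deterministic swaps and end-to-end requests. Let $\zeta=1+\theta_\ell/\lambda_\ell$. Every general protocol has*
$$\liminf_{t\to\infty}\mathbb E[U(t)]\ge\frac{\lambda_\ell e^{-\theta_\ell}}{\theta_\ell}\max\{\zeta^{-B_\ell},\,e^{-\theta_\ell T}\}.$$

*Proof.* See Appendix D. ∎

**Theorem 5.** *Consider a chain of $h\ge2$ links with deterministic swaps, generation probability $p\le1/2$, and memory size $B$. End-to-end requests arrive at rate $(1-\epsilon)p$, where $0<\epsilon\le1/8$.*

*(a) If a general protocol has $\bar L\le2\delta/p$, then $\min\{B,pT\}\ge\frac1{3\epsilon}\ln\frac1{17\epsilon\delta}$.*

*(b) If $h$ exceeds an absolute constant and a general protocol is stable, then $pT\ge\frac{\ln h}{576\,\epsilon}$.*

*Proof.* See Appendix E. ∎

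On this chain $\sigma=2/p$ and $\kappa=2$. Whenever $h/(\epsilon\delta)$ is sufficiently large, Theorems 4 and 5 show that the least lifetime that permits average latency $\delta\sigma$ is
$$\Theta\Big(\frac1{\epsilon p}\ln\frac h{\epsilon\delta}\Big).$$
For memory, the bounds match in $\epsilon$ and $\delta$. We do not show that memory must grow with $h$.

### C. Optimal Latency Exponents

**Theorem 6.** *Fix a network and request types with all loads below one. Consider any window protocols with $w\to\infty$.*

*(a) If all $B_\ell=\infty$, $T\to\infty$, and $w=o(T)$, then $-T^{-1}\ln\bar L\to\theta^*$.*

*(b) If all links have the same generation probability and the same memory size $B\to\infty$, with $T=\infty$ and $w=o(B)$, then $-B^{-1}\ln\bar L\to\ln z_\ell(\theta^*)$.*

*No reactive protocol has a larger exponent in either case. In a switch, no general protocol has a larger exponent in (a), nor in (b) when $q=1$.*

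*Proof.* Fix $\beta<\theta^*$ and take $\psi=\max_\ell\psi_\ell(\beta)$. Then $\alpha\to0$. Moreover, $\eta=e^{-\beta T+o(T)}$ in (a), and $\eta=z_\ell(\beta)^{-B+o(B)}$ in (b). Assumption 1 eventually holds, so Theorem 3 applies. Letting $\beta\uparrow\theta^*$ shows that the exponents are at least as stated.

The reverse bounds follow from Lemma 2 at a link with $\theta_\ell=\theta^*$. In a switch with $q=1$, we have $\zeta=z_\ell(\theta_\ell)$. ∎

In a switch, $\theta_i$ is the positive solution of
$$1-e^{-\theta}=\frac{qp_i\,\theta}{\theta+\sum_j\lambda_{ij}}.$$
Thus the best lifetime exponent depends on the traffic only through the total rate of each end node. Neither knowing the rates nor swapping ahead of demand, as the virtual requests of [1] do, can improve it.

## VIII. Slow Attempts and Random Loss

We now treat two variants of the model. Call a pending request *blocked* in a slot if it is ineligible or not stocked after that slot's attempts. A *$D$-slow* window protocol replaces Rule 3 by a weaker requirement: a request that is pending and unblocked in all of the slots $t-D,\dots,t$ is attempted at least once in $(t-D,t]$. Let $\varphi=\max_c(1-q_c)$ and, with $0^0=1$,
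$$F=1+\sum_{k\ge1}e^{\theta k}\varphi^{\lfloor(k-1)/D\rfloor}.$$

**Theorem 7.** *Suppose that Assumption 1 holds.*

*(a) If $F(\alpha+\eta)\le1/2$, every $D$-slow window protocol is stable. A request that arrives at time $a$ is pending at $t$ with probability at most $2Fe^{-\theta(t-a)}$. It is blocked in slot $t$ with probability at most $4F(\alpha+\eta)e^{-\theta(t-a)}$.*

*(b) Let $T=\infty$, and suppose that each stored pair is lost independently with probability $\mu$ at the start of each slot, the loss being known to the protocol. If $\mu B_\ell(z_\ell-1)\le\gamma$ for all links, then Theorem 3 remains true.*

*Proof.* See Appendix F. ∎

The on-demand protocols of [1] attempt a request at most once per slot. When restricted by Rules 1 and 2, they are $1$-slow. In a switch with $\sigma=2/(qp_{\min})$ and the parameters of Theorem 4, we have $F\le1+1/(q-\theta)\le2\kappa$. Then (9) gives $4F(\alpha+\eta)\le\delta$. The same memory and lifetime therefore make all of these protocols stable.

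Part (b) is the decoherence model of [6], [8]. With $B_\ell=\lceil p_\ell\tau\rceil$, the conclusions of Theorem 4 hold in that model whenever $1/\mu\geq24\tau/\epsilon$.

## IX. Conclusion

With finite storage, greedy swapping in an arbitrary order can lose almost half of the capacity of a switch. A bound on overtaking repairs this, and it does so in networks of any topology. The memory and lifetime needed for near-zero latency are set by the load and by the needs of a single request. Window protocols attain the optimal lifetime exponent in a switch, and the optimal order of lifetime on the chains of Theorem 5.

Several questions remain. We have not optimized the constants or treated correlated arrivals. In networks with alternative routes, Theorem 1 uses the request rates, and it would be useful to select routes adaptively with the same guarantee. It is also open here whether memory $O(1/\epsilon)$, with no logarithmic factor, suffices for stability in every network with deterministic swaps and unlimited lifetime.

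## Appendix A: Proof of Theorem 1

Let $n(\mathcal T)$ be the vector of expected numbers of link pairs consumed when a swap tree $\mathcal T$ is run until it succeeds. For a single link it is a unit vector. For two trees joined at $v$, it is $(n(\mathcal T')+n(\mathcal T''))/q_v$. Let $\mathcal Q$ be the convex set of vectors $\sum_{i<j}\lambda_{ij}n_{ij}$, where $n_{ij}$ is a finite convex combination of the vectors of trees for $ij$.

Suppose that no vector of $\mathcal Q$ is strictly below $(1-\epsilon)p$ in every coordinate. By separation, there is a nonzero $y\ge0$ such that
$$\sum_{i<j}\lambda_{ij}d_{ij}\ge(1-\epsilon)\,y\cdot p,\qquad\text{where }d_{ij}=\inf_{\mathcal T\text{ for }ij}y\cdot n(\mathcal T).$$
We have $d_{ij}\le y_{ij}$ on links, and $q_vd_{ij}\le d_{iv}+d_{vj}$. Write (1) for the rates $\lambda_{ij}/(1-2\epsilon)$, multiply by $d_{ij}$, and sum. Each $f^v_{ij}$ has coefficient $d_{iv}+d_{vj}$ on the left and $q_vd_{ij}$ on the right. Hence $\sum_{i<j}\lambda_{ij}d_{ij}\le(1-2\epsilon)\,y\cdot p$, a contradiction. So some finite mixture of trees has all loads strictly below $1-\epsilon$.

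Make each of these trees a type. An attempt runs the tree and is abandoned if it asks for a $(\nu+1)$th pair from some link. An abandoned attempt also discards one pair from each link of the tree that it has not used. It consumes no more than the full run would, so Wald's identity gives
$$\mathbb E[N_{c,\ell}]=\mathbb E[X_\ell]/q_c\le n_\ell(\mathcal T)/q_c.$$
Since $q_c\to1$ as $\nu\to\infty$, a large $\nu$ keeps the loads below $1-\epsilon$. With deterministic swaps, replace each tree by a path within its links. This increases no load. ∎

## Appendix B: Proof of Theorem 2

Choose $d\geq2$ with $d(2-p)/(2d-1)<\rho$. The end nodes are the $(d-1)$-element subsets of $\{1,\dots,2d-1\}$. Join two of them by an edge if they are disjoint. Each node has $d$ neighbors, so a request rate of $\rho p/d$ on each edge gives load $\rho$.

Color an edge by the element missing from both of its ends. The edges of color $x$ make up a fraction $1/(2d-1)$ of all edges, and they perfectly match the nodes that avoid $x$. Every edge has at least one end among those nodes.

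The protocol works in phases of $P$ slots. Each phase draws an independent uniform color $x$. In each slot, the protocol visits the edges of color $x$ first and then the others in uniformly random order. On each edge it serves as many requests as possible. This protocol is on-demand.

First consider the saturated system, in which requests are always available. Its memory state at the ends of phases is a finite Markov chain, where ages are recorded only if $T<\infty$. After any slot, the neighbors of a node with stored pairs have none. A slot in which only one such neighbor generates a pair reduces the total stock. Hence the empty state is reachable from every state, and the stationary law is unique. Permutations of $\{1,\dots,2d-1\}$ preserve the dynamics and act transitively on edges. All edges therefore have the same almost sure service rate.

Let $b=\min\{B,T\}$, and let $ij$ have the color of the current phase. Whenever both $i$ and $j$ generate a pair, a swap $ij$ takes place. So the number of swaps in the phase that involve $i$ or $j$ is at most $2b$ plus the number of slots in which at least one of them generates. Summing over the edges of this color counts every swap. The service rate of an edge is thus at most
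$$\frac{2p-p^2+2b/P}{2d-1},$$
which is less than $\rho p/d$ for large $P$.

On every edge, the arrivals in $(1,t]$ minus the saturated services up to $t$ then tend to infinity almost surely. For some $n$, all these differences stay above $-n$ with positive probability. Independently, the first slot brings at least $n$ requests on every edge with positive probability. On both events together, the actual system coincides with the saturated one forever and $U(t)\to\infty$. The switch is therefore unstable. ∎

## Appendix C: Proof of Lemma 1

Write $\ell=\ell_i$, $u=t_{i+1}$, and $t=t_i$.

(a) An overflow in slot $u$ requires $C_\ell(u)=1$ and leaves $B_\ell$ pairs. An expiry in slot $u$ requires $C_\ell(u-T)=1$. Pairs always leave oldest first, so the expiry leaves all pairs generated in $(u-T,u]$. In both cases, the stock after slot $u$ plus the pairs generated in $(u,t]$ equals $b_i+C_\ell(H_i)$.

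At most $\nu-1$ of these pairs remain after the attempts of slot $t$. The others were either consumed or lost to expiries in $(u,t)$ that are not major.

To count those expiries, consider the pairs lost in this way that were generated in one block of slots $[y,y+T]$. Each is present from its generation through slot $y+T$ at least, and each is present in some short slot. It is therefore present in the last short slot up to $y+T$ or in the first short slot after $y+T$. So the block contains at most $2(\nu-1)$ such pairs.

The possible generation slots form the interval $(u-T,t-T)$, which is covered by at most $1+k_i/T$ blocks. Adding the $\nu-1$ remaining pairs gives $s_i$. If $T=\infty$, there are no expiries and the bound is immediate.

(b) A request that uses $\ell$ and is served after slot $u$ either was pending at $u$ or arrived after $u$. In both cases it arrived no earlier than $a_{i+1}$. Since $r_i$ uses $\ell$ and is unserved through slot $t$, Rule 1 excludes arrivals after $a_i+w$.

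(c) Let $j>i$ be another stock step on $\ell$. Then $t_j\le u$, and $\ell$ is short in slot $t_j$. If step $i$ has an overflow, then $\ell$ holds $B_\ell+1>\nu$ pairs after the attempts of slot $u$. If it has a major expiry, then $\ell$ is not short in $[u-T,u]$. In both cases $t_j<g_i$. ∎

## Appendix D: Proof of Lemma 2

We omit the subscript $\ell$, so that here $\theta=\theta_\ell$ and $z=z_\ell(\theta_\ell)$.

(a) Sample the attempt outcomes of each request in advance. Let $A(s,t]$ be the total number of pairs of this link needed by the requests that arrive in $(s,t]$. If $U(t)=0$, then for every $n\le t$,
$$A(t-n,t]\le\min\big\{B+C(t-n,t],\ \ C(t-T,t]+C(t-T-n,t-T]\big\}.\tag{10}$$
As functions of $n$, both $A(t-n,t]-C(t-n,t]$ and $A(t-n,t]-C(t-T-n,t-T]$ are distributed as one random walk $W_n$. The second is independent of $C(t-T,t]$. Moreover, $\mathbb E[z^{W_1}]=e^{\psi_\ell(\theta)-\theta}=1$ and $\mathbb E[|W_1|z^{W_1}]<\infty$.

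Under these two conditions, the Cramér–Lundberg estimate [17, Section XIII.5] gives a constant $c_1>0$ with $\mathbb P[\sup_nW_n\ge x]\ge c_1z^{-x}$ for all integers $x\ge1$. Apply it with $x=B+1$ and with $x=C(t-T,t]+1$. By (2),
$$\liminf_{t\to\infty}\mathbb P[U(t)\ge1]\ge c_1z^{-1}\max\{z^{-B},e^{-\theta T}\},$$
which proves (a).

(b) Put $q=1$ for the chain. Mark each pair of the link independently with probability $q$, and let the swap in which it takes part succeed exactly when it is marked. The marks are hidden from the protocol, so the law of the system is unchanged. Now let $A$ count the requests of the end node, and let $C$ count marked pairs.

Requests of that node served in $(t-n,t]$ use distinct marked pairs generated after slot $t-n-T$. At most $B$ of these pairs were generated by slot $t-n$. Hence $U(t)$ is at least the left side of (10) minus its right side.

The number $\zeta$ is the moment generating function, at $\theta$, of a geometric variable with mean $1/(qp)$. So for one slot, $\mathbb E[\zeta^A]=e^\theta$ and $\mathbb E[\zeta^{-C}]=e^{-\theta}$. For the new walk, $\zeta^{W_n}$ is thus a mean-one martingale, and it tends to zero.

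By log-concavity, a Poisson variable $A$ conditioned on $A\ge j$ has $A-j$ stochastically at most $A$. The overshoot of the walk at its first passage to a level $x\ge1$ is therefore stochastically at most $A$. Optional stopping gives $\mathbb P[\sup_nW_n\ge x]\ge e^{-\theta}\zeta^{-x}$. As in (a),
$$\liminf_{t\to\infty}\mathbb P[U(t)\ge x]\ge e^{-\theta}\zeta^{-x}\max\{\zeta^{-B},e^{-\theta T}\}.$$
Sum over $x\ge1$ and use $1/(\zeta-1)=\lambda/\theta$. ∎

## Appendix E: Proof of Theorem 5

(a) Keep the notation of Appendix D(b), and let $y=p(1-1/\zeta)$. Then
$$(1-\epsilon)p(\zeta-1)=\theta=-\ln(1-y)\le\frac y{1-y}=\frac{p(\zeta-1)}{1+(1-p)(\zeta-1)}.$$
It follows that $\zeta-1\le\epsilon/((1-\epsilon)(1-p))\le3\epsilon$ and $\theta\le3\epsilon p<1$. Lemma 2(b) gives
$$\bar L\ge\frac{\exp(-3\epsilon\min\{B,pT\})}{3e\,\epsilon p}.$$
The claim follows because $6e<17$.

(b) We use the reverse Chernoff bound of [18]. If $X$ is binomial with parameters $k$ and $p\le1/2$, and $0<\xi\le1/2$ satisfies $\xi^2pk\ge3$, then $\mathbb P[X\le(1-\xi)kp]\ge e^{-9\xi^2pk}$.

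Take $\xi=4\epsilon$ and $k=\lfloor\ln h/(18\xi^2p)\rfloor$. For large $h$ we have $\xi^2pk\ge(\ln h)/36\ge3$. Let $X_1,\dots,X_h$ be the numbers of pairs that the links generate in $k$ slots, and let $x=(1-\xi)kp$. Each $X_\ell$ is at most $x$ with probability at least $h^{-1/2}$. Also $\mathbb E[(X_1-x)^+]\le\xi kp+\sqrt{kp}\le2\xi kp$. By independence, for large $h$,
$$\mathbb E\big[\min_\ell X_\ell\big]\le x+2\xi kp\,(1-h^{-1/2})^{h-1}\le(1-2\epsilon)kp.$$

Suppose that $T<\epsilon k$, and divide time into blocks of $k-T$ slots. Each request served in a block needs its own pair from every link, generated in that block or in the preceding $T$ slots. The services per block are thus bounded by a stationary, finitely dependent sequence with mean at most $(1-2\epsilon)kp$.

The arrivals per block have mean greater than $(1-\epsilon)^2kp$, which is larger. By the law of large numbers, $U(t)\to\infty$ almost surely. Stability therefore requires $T\ge\epsilon k\ge\ln h/(576\,\epsilon p)$. ∎

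## Appendix F: Proof of Theorem 7

(a) Window and stock steps apply to any blocked request. After each such step, unless it is final, insert an *idle step*. Given a request $r$ with arrival time $a$ that is pending at $t$, this step moves to the last slot $t'\le t$ in which $r$ was blocked. If there is none, it sets both the slot and the arrival-time coordinate to $t'=\lceil a\rceil-1$ and stops. Equation (4) and Lemma 1 still hold.

Let $k=t-t'$ and $j=\max\{0,\lfloor(k-1)/D\rfloor\}$. The request fails at least $j$ attempts in $(t',t]$. If $q_c=1$ and $j\ge1$, the candidate has probability zero. Otherwise, multiply $Z$ by $(1-I)/(1-q_c)$ for each of the first $j$ attempts for $r$ in this interval. The slot intervals of all steps are disjoint, so $Z$ still has mean one. The bound (5) gains a factor of at most $\varphi^j$, and an idle step has total weight at most $F$.

Put $y=F(\alpha+\eta)\le1/2$. A witness that starts from a blocked request consists of pairs of steps, followed by either a final stock step or a pair whose idle step stops. Its total weight is at most $(\eta+y)/(1-y)\le4y$. A witness for an arbitrary pending request begins with an idle step, so its total weight is at most $F\max\{1,4y\}\le2F$. This gives both bounds, and the second implies $\bar L\le2F/\theta<\infty$.

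(b) Attach an independent Bernoulli($\mu$) loss indicator to each slot and each of the $B_\ell$ memory positions of each link. Treat these indicators together with the generation variables. Only overflows count as major discards.

Lemma 1 then holds with $s_i$ replaced by $\nu-1$ plus the sum of the indicators of $\ell_i$ over $H_i$. By Lemma 1(c), these sums are independent for different steps. Each contributes to (5) the factor
$$\big(1+\mu(z_\ell-1)\big)^{B_\ell k_i}\le e^{\gamma k_i}.$$
This takes the place of the factor $z_\ell^{2(\nu-1)k_i/T}$ in Step 5, and the rest of the proof is unchanged. ∎
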